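\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{thmE}{Theorem E}
\newtheorem*{thmF}{Theorem F}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\avgCum}{\mathrm{avgCum}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Conditioning and cumulants on trees and ferromagnets}
\author{Claude}
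\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allen and O'Donnell showed that conditioning on $t$ random leaves of an information flow caterpillar brings the average covariance of two other leaves down to $O(1/t)$. A recent inequality of Smirnov extends this to all trees. We prove a bound at every order. For any two-state information flow tree and any $k\ge2$, the expected absolute joint cumulant of $k$ other leaves is on average at most $(Ck^3/t)^{k/2}$. This holds even when all but $k$ leaves are conditioned on, and for $t$ large in terms of $k$ it is optimal up to the universal constant~$C$.

The same bound holds for $n$ observed spins of a ferromagnetic Ising model on any graph, with arbitrary external fields, provided $n\ge t+\max(k,\sqrt{kt})$. For totally positive distributions on $\{\pm1\}^n$, with $k$ fixed and $n\ge2t$, we obtain the rate $t^{-k/2}$ up to logarithmic factors. When $n=t+k$ and $k\ge3$, the worst-case rate for that class is no better than $1/t$.
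\end{abstract}

\section{Introduction}

Suppose that $t$ of the $\{\pm1\}$-valued random variables $X=(X_1,\dots,X_n)$ are chosen at random and revealed. We ask how much $k$-wise dependence remains among the others. We measure it by the \emph{joint cumulant}
\begin{equation}\label{eq:cum}
 \kappa(X_U)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\Bigl[\prod_{u\in B}X_u\Bigr],
\end{equation}
where $\pi$ runs over the partitions of $U\subseteq[n]$. Equivalently, $\kappa(X_U)$ is the coefficient of $\prod_{u\in U}z_u$ in $\log\E\exp(\sum_u z_uX_u)$. For $|U|=2$ it is the covariance, and for $|U|=3$ it is the centered third moment. For $n\ge t+k$, put
\[
 \avgCum^k_{|t}(X)=\avg_{\substack{S\subseteq[n]\\|S|=t}}\ \avg_{\substack{U\subseteq[n]\setminus S\\|U|=k}}\E\bigl|\kappa(X_U\mid X_S)\bigr|.
\]

Allen and O'Donnell~\cite{AO} studied the case $k=2$. Their main result, Theorem~C of that paper, is the following. (Information flow trees are defined in Section~\ref{sec:models}.)

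\begin{theorem}[\cite{AO}]\label{thm:AO}
If $X$ is the list of leaves of an information flow tree whose underlying graph is a caterpillar, then $\avgCum^2_{|t}(X)=O(1/t)$ for $1\le t\le n-2$.
\end{theorem}

Their Conjecture~B asks for the same bound on all trees, and it follows from work of Smirnov~\cite{Smi}. We show that it is the first in a sequence of bounds, one for each~$k$, in which every further variable gains a factor of $t^{-1/2}$.

The homogeneous star suggests what to aim for. Let $X_1,\dots,X_n$ be conditionally independent $\rho$-correlated copies of a hidden uniform bit~$X_0$. The conditional cumulant of $k$ leaves is $\rho^k$ times the $k$th conditional cumulant of~$X_0$. When $\rho$ is about $t^{-1/2}$, the revealed leaves do not settle the value of $X_0$, so the result has order $t^{-k/2}$. Tracking the dependence on $k$ gives the following.

\begin{proposition}\label{prop:star}
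There is a universal $c>0$ such that for every $k\ge2$, every $t$ sufficiently large in terms of $k$, and every $n\ge t+k$, the homogeneous star with $\rho=\sqrt{k/t}$ satisfies $\avgCum^k_{|t}(X)\ge(ck^3/t)^{k/2}$.
\end{proposition}

\subsection{Information flow trees and ferromagnets}\label{sec:models}

An \emph{information flow tree} is a finite tree with a number $\rho_e\in[-1,1]$ on each edge. One vertex receives a uniform sign. The sign is then passed along the edges, and each edge $e$ independently flips it with probability $(1-\rho_e)/2$. We work with a larger family of distributions.

\begin{definition}
A \emph{ferromagnet} on a finite graph $G=(V,E)$ is a random $\sigma\in\{\pm1\}^V$ with law proportional to
\[
 \exp\Bigl(\sum_{ab\in E}J_{ab}\sigma_a\sigma_b+\sum_{v\in V}h_v\sigma_v\Bigr),\qquad J_{ab}\ge0,\quad h_v\in\mathbb R.
\]
A \emph{ferromagnetic list on $G$} is a list $X_i=\epsilon_i\sigma_{v_i}$, $i\in[n]$, where the $v_i$ are distinct vertices and the $\epsilon_i$ are fixed signs, or a limit in distribution of such lists.
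\end{definition}

\begin{remark}
The leaves of an information flow tree form a ferromagnetic list on that tree. Indeed, negating some vertex variables makes every $\rho_e$ nonnegative, and then we take $J_e=\artanh\rho_e$ and $h=0$, passing to a limit if $\rho_e=1$. Every positive function of $a,b\in\{\pm1\}$ has the form $\exp(c+Jab+ha+h'b)$, so trees with asymmetric binary channels are covered too.
\end{remark}

We continue the lettering of~\cite{AO}. Below, $C$ is a universal constant.

\begin{thmD}
Let $X$ be a ferromagnetic list on a tree, such as the list of leaves of an information flow tree. For all $k\ge2$ and $t\ge1$ with $n\ge t+k$,
\[
 \avgCum^k_{|t}(X)\le\bigl(Ck^3/t\bigr)^{k/2}.
\]
\end{thmD}

By Proposition~\ref{prop:star}, neither the power of $t$ nor the factor $k^3$ can be improved. If a few more variables are left unrevealed, the tree can be replaced by any graph.

\begin{thmE}
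Let $X$ be a ferromagnetic list on an arbitrary finite graph. The bound of Theorem~D holds for all $k\ge2$ and $t\ge1$ with $n\ge t+\max(k,\sqrt{kt})$.
\end{thmE}

A law $p$ on $\{\pm1\}^n$ is \emph{totally positive}, or $\MTP$, if $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$ for all $x,y$. It is \emph{signed} $\MTP$ if it becomes $\MTP$ after some coordinates are negated. Every ferromagnetic list is signed $\MTP$. For this larger class we lose logarithmic factors.

\begin{thmF}
For each $k\ge2$ there is a constant $C_k$ such that, if $X$ is signed $\MTP$, $t\ge k$ and $n\ge2t$, then
\[
 \avgCum^k_{|t}(X)\le C_k(\log t)^{5k/2}\,t^{-k/2}.
\]
\end{thmF}

\subsection{Motivation and previous work}

Correlation rounding~\cite{BRS,GS,RT} conditions a solution of a convex relaxation on a few variables and then samples the others independently. For arbitrary $X$, the analysis in~\cite{RT} finds some $t\le\ell$ at which the average covariance is $O(\ell^{-1/2})$. Conjecture~A of~\cite{AO}, made with Zhou, proposed $O(1/\ell)$ instead. Jain, Koehler and Risteski~\cite{JKR} disproved it using spin glasses. Smirnov~\cite{Smi} then showed that every signed $\MTP$ list satisfies $\avgCum^2_{|t}(X)\le4/(t+1)$, in our normalization, and noted that this settles Conjecture~B. The case $k=2$ of our theorems is therefore known. The new content is in the cases $k\ge3$.

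Constraints of arity $k$ require control of $k$-tuples. The entropy method of~\cite{YZ,MR}, together with Pinsker's inequality, shows for arbitrary $X$ that at some $t\le\ell$ an average $k$-tuple is within $O_k(\ell^{-1/2})$ of a product distribution. For signed $\MTP$ lists, Smirnov's theorem can be combined with Lebowitz's bound on higher correlations by sums of covariances~\cite{Leb72}. This gives $\avgCum^k_{|t}(X)=O_k(1/t)$, and we know of no better earlier bound for trees, or even for caterpillars.

The distance to a product distribution can be of order $1/t$ because of the covariances alone. Our results show that the remaining terms are successively smaller. Given $X_S$, write $a_u=\E[X_u\mid X_S]$ and $\mu_B=\E[\prod_{u\in B}(X_u-a_u)\mid X_S]$. For $|U|=k$, expanding $\prod_{u\in U}(1+x_uX_u)$ gives
\begin{equation}\label{eq:expansion}
 \Prob[X_U=x\mid X_S]=2^{-k}\sum_{B\subseteq U}\mu_B\prod_{u\in B}x_u\prod_{u\in U\setminus B}(1+a_ux_u).
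\end{equation}

\begin{corollary}\label{cor:truncate}
Assume the hypotheses of Theorem~D or Theorem~E, and let $1\le j<k$. Keeping only the terms with $|B|\le j$ in~\eqref{eq:expansion} causes an expected $\ell_1$ error of $O_k(t^{-(j+1)/2})$, on average over $S$ and~$U$.
\end{corollary}

Thus the conditional means describe a typical $k$-tuple to within $O_k(1/t)$, the means and covariances describe it to within $O_k(t^{-3/2})$, and so on.

For $k=2$, total positivity is the only property of trees that is needed. This is no longer so when $k\ge3$. In particular, Theorem~F does not extend to $n=t+k$.

\begin{proposition}\label{prop:mtp}
For each $k\ge3$ there is $c_k>0$ such that, for all large $n$, some $\MTP$ list has $\avgCum^k_{|n-k}(X)\ge c_k/n$.
\end{proposition}

\begin{proof}
Take $p(x)\propto\exp\bigl(\frac1n\sum_{u<v}x_ux_v+\frac1n\prod_ux_u\bigr)$. Every mixed second difference of $\log p$ equals $4(1\pm1)/n\ge0$, so $p$ is $\MTP$. Given the coordinates outside a $k$-set $U$, the law of $X_U$ is proportional to
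\[
 \exp\Bigl(h\sum_{u\in U}x_u+J\sum_{\{u,v\}\subseteq U}x_ux_v+\epsilon\prod_{u\in U}x_u\Bigr),\qquad |h|\le1,\quad J=|\epsilon|=1/n.
\]
At $J=\epsilon=0$ the cumulant vanishes. At that point, the derivatives of the log moment generating function in $J$ and in $\epsilon$ are, up to additive constants, $\sum_{\{u,v\}}\tanh(h+z_u)\tanh(h+z_v)$ and $\prod_u\tanh(h+z_u)$. Since $k\ge3$, only the second contributes to the coefficient of $\prod_uz_u$. By Taylor's theorem the cumulant is $\epsilon\sech^{2k}h+O_k(n^{-2})$, uniformly in $|h|\le1$.
\end{proof}

\subsection{Organization of this paper}

Section~\ref{sec:clusters} recalls the clusters on which two copies of a ferromagnet disagree. Section~\ref{sec:bound} bounds every cumulant by the probability of a single increasing cluster event, which is the main step. Section~\ref{sec:mono} studies how such probabilities respond to further conditioning. Theorems~D and~E are proved in Section~\ref{sec:DE}, Theorem~F in Section~\ref{sec:F}, and Proposition~\ref{prop:star} in Section~\ref{sec:star}.

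\section{Disagreement clusters}\label{sec:clusters}

We use two standard facts. The $\MTP$ property is preserved by taking marginals, conditioning on coordinates, and forming independent products~\cite{KR}. Under an $\MTP$ law, any two increasing functions have nonnegative covariance; this is the FKG inequality~\cite{FKG}.

Negating coordinates does not change $\avgCum^k_{|t}(X)$. This quantity is also continuous in the law of $X$, because conditional cumulants are bounded. For Theorems~D and~E we may therefore assume that $[n]\subseteq V$ and $X_i=\sigma_i$, where $\sigma$ is a ferromagnet.

In this section and the next, $\sigma$ and $\sigma'$ are independent samples from a ferromagnet that may have been conditioned on the values of some spins. Put
\[
 s=(\sigma+\sigma')/2,\qquad \tau=(\sigma-\sigma')/2.
\]
Independently of the spins and of each other, let $\omega_e\in\{0,1\}$ equal $1$ with probability $p_e=1-e^{-4J_e}$. An edge $ab$ is \emph{open} if $\omega_{ab}=1$ and $\tau_a=\tau_b\ne0$. Let $O$ be the set of open edges. The \emph{clusters} are the components of the graph with vertex set $\{v:s_v=0\}$ and edge set~$O$. On each cluster $\tau$ is constant, and we call its value the \emph{sign} of the cluster.

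The variables $s,\tau$ go back to Percus (see~\cite{Leb74}). The cluster representation is that of Chayes, Machta and Redner~\cite{CMR}; see also the cluster swaps in~\cite{AHP}. We include a proof of its basic symmetry.

\begin{lemma}\label{lem:signs}
Given $(s,O)$, the signs of the clusters are independent and uniform.
\end{lemma}

\begin{proof}
We have $\sigma_a\sigma_b+\sigma'_a\sigma'_b=2s_as_b+2\tau_a\tau_b$, and the fields and the conditioning involve only~$s$. So given $s$, the law of $\tau$ on $\{s=0\}$ is proportional to $\prod e^{2J_{ab}\tau_a\tau_b}$, with the product over edges inside that set. In the joint law of $(\tau,O)$, an open edge has weight $p_{ab}e^{2J_{ab}}\one[\tau_a=\tau_b]$. An edge that is not open has weight $(1-p_{ab})e^{2J_{ab}}=e^{-2J_{ab}}$ if $\tau_a=\tau_b$, and also $e^{-2J_{ab}}$ if $\tau_a\ne\tau_b$. Hence all choices of cluster signs have the same weight.
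\end{proof}

From now on, a function of $(\sigma,\sigma',\omega)$ is called \emph{increasing} if it is nondecreasing in $(\sigma,-\sigma',\omega)$. The law of that triple is $\MTP$, so FKG applies to such functions.

\begin{definition}
For $U\subseteq V$, let $\calG_U$ be the event that $\tau_u=+1$ for all $u\in U$ and that no cluster contains exactly one vertex of~$U$. Write $\gamma(U)=\Prob[\calG_U]$, so that $\gamma(\emptyset)=1$.
\end{definition}

When the configuration increases, vertices with $\tau=+1$ keep that value, and open edges between them stay open. So $\calG_U$ is increasing. Since $\calG_A\cap\calG_B\subseteq\calG_{A\cup B}$, FKG gives
\begin{equation}\label{eq:supermult}
 \gamma(A)\gamma(B)\le\gamma(A\cup B).
\end{equation}

\section{A bound for cumulants on general graphs}\label{sec:bound}

Conditioning produces external fields of both signs, so it matters that the following inequality makes no assumption on the fields.

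\begin{theorem}\label{thm:static}
For any ferromagnet, possibly conditioned on some spins, and any set $U$ of $k\ge2$ vertices,
\[
 |\kappa(\sigma_U)|\le8^kk!\,\gamma(U).
\]
\end{theorem}

We will express even cumulants through moments of $\tau$, and odd cumulants through the derivatives of those moments in a field. The next lemma controls both. Write $\tau^B=\prod_{u\in B}\tau_u$.

\begin{lemma}\label{lem:moments}
If $|B|=b\ge1$ and $w\notin B$, then
\[
 0\le\E[\tau^B]\le2^b\gamma(B),\qquad |\Cov[\tau^B,s_w]|\le2^b\gamma(B\cup\{w\}).
\]
\end{lemma}

Even-cluster events like the one in the proof appear in~\cite{DHX}. Dominating a covariance by that of an increasing function is a device from~\cite{Leb72,New}.

\begin{proof}
Let $N$ be the number of clusters that meet $B$. Let $\mathcal E$ be the event that $s=0$ on $B$ and every cluster contains an even number of vertices of~$B$. Both are determined by $(s,O)$. Set $K=2^{b/2}$ and
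\[
 f=2^N\one_{\mathcal E}\one_{\calG_B},\qquad \psi=K\,(b/2+1-N)\,\one_{\calG_B}.
\]
By Lemma~\ref{lem:signs}, $\E[\tau^B\mid s,O]=\one_{\mathcal E}=\E[f\mid s,O]$. Hence
\[
 \E[\tau^B]=\E f,\qquad \Cov[\tau^B,s_w]=\Cov[f,s_w].
\]
On $\calG_B$ we have $1\le N\le b/2$, and so $0\le f\le K\le\psi\le Kb/2\le2^b$. The first claim follows.

The function $f$ need not be increasing, but $\psi+f$ and $\psi-f$ are. To see this, note that both vanish off the increasing event $\calG_B$ and are nonnegative on it. Within $\calG_B$, increasing the configuration can only coarsen the partition of $B$ by clusters. If the partition is unchanged, then so are $f$ and~$\psi$. Otherwise $N$ drops, so $\psi$ rises by at least $K$, while $f$ changes by at most~$K$.

Applying FKG to $\psi\pm f$ gives
\[
 |\Cov[f,\sigma_w]|\le\Cov[\psi,\sigma_w],\qquad |\Cov[f,\sigma'_w]|\le\Cov[\psi,-\sigma'_w].
\]
Since $\E\tau_w=0$, averaging these yields $|\Cov[f,s_w]|\le\E[\psi\tau_w]$.

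Now condition on $(s,O)$. If $w$ does not lie in a cluster that meets $B$, then $\tau_w$ has mean zero and is independent of $\psi$, by Lemma~\ref{lem:signs}. If it does, then $\psi\ne0$ implies $\calG_{B\cup\{w\}}$. Therefore $\E[\psi\tau_w]\le2^b\gamma(B\cup\{w\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Cumulants are multilinear and additive over independent vectors. So for a nonempty set $W$ of even size, $\kappa(\tau_W)=2^{1-|W|}\kappa(\sigma_W)$. That is,
\begin{equation}\label{eq:even}
 \kappa(\sigma_W)=2^{|W|-1}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E[\tau^B],
\end{equation}
where $\pi$ runs over the partitions of~$W$. Every ordered partition arises by cutting an ordering of $W$ into intervals, so $\sum_\pi|\pi|!\le2^{|W|}|W|!$.

If $k$ is even, take $W=U$. By Lemma~\ref{lem:moments} and~\eqref{eq:supermult}, each product in~\eqref{eq:even} is at most $2^k\gamma(U)$. The theorem follows in this case.

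If $k$ is odd, choose $w\in U$ and take $W=U\setminus\{w\}$. Then
\[
 \kappa(\sigma_U)=\frac{\partial}{\partial h_w}\kappa(\sigma_W),\qquad \frac{\partial}{\partial h_w}\E[\tau^B]=2\Cov[\tau^B,s_w].
\]
Differentiating the product indexed by $\pi$ in~\eqref{eq:even} produces $|\pi|$ terms. By Lemma~\ref{lem:moments} and~\eqref{eq:supermult}, each has absolute value at most $2\cdot2^{k-1}\gamma(U)$. Thus
\[
 |\kappa(\sigma_U)|\le2^{k-2}\cdot2^{k-1}(k-1)!\cdot2^k\gamma(U)\le8^kk!\,\gamma(U).\qedhere
\]
\end{proof}

\section{A monotonicity property}\label{sec:mono}

Fix a ferromagnet and a set $S\subseteq V$. We write $\Prob_S$ and $\E_S$ for the following experiment: draw the spins on $S$, and then run the construction of Section~\ref{sec:clusters} for the ferromagnet conditioned on them. Under $\Prob_S$ the two samples agree on $S$, and each separately has the unconditioned law. Put
\[
 \gamma_S(U)=\Prob_S[\calG_U],\qquad \Phi_S(T)=\E_S\prod_{u\in T}(1+\tau_u).
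\]
Theorem~\ref{thm:static} gives
\begin{equation}\label{eq:reduce}
 \E|\kappa(\sigma_U\mid\sigma_S)|\le8^kk!\,\gamma_S(U).
\end{equation}

We would like to replace $S$ by a smaller set. The tool for this is a known consequence of FKG (compare~\cite{dHK}).

\begin{lemma}\label{lem:rect}
For $A,B\subseteq V$, let $R_S(A,B)=\Prob_S[\sigma_A\equiv+1,\ \sigma'_B\equiv-1]$. If $S_0\subseteq S$, then $R_S(A,B)\le R_{S_0}(A,B)$.
\end{lemma}

\begin{proof}
It suffices to treat $S=S_0\cup\{w\}$. Fix $\sigma_{S_0}$. By FKG, $\Prob[\sigma_A\equiv+1\mid\sigma_S]$ is a nondecreasing function of $\sigma_w$, and $\Prob[\sigma_B\equiv-1\mid\sigma_S]$ is a nonincreasing one. So the mean of their product over $\sigma_w$ is at most the product of their means. Now average over $\sigma_{S_0}$.
\end{proof}

\begin{corollary}\label{cor:phi}
On any graph, $\Phi_S(T)\le\Phi_{S_0}(T)$ whenever $S_0\subseteq S$.
\end{corollary}

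\begin{proof}
Since $1+\tau_u=\one[\sigma_u=+1]+\one[\sigma'_u=-1]$, we have $\Phi_S(T)=\sum_{A\subseteq T}R_S(A,T\setminus A)$.
\end{proof}

On a tree, each $\gamma_S(U)$ is itself monotone up to a factor that depends only on~$|U|$. This is the only step that needs the graph to be a tree.

\begin{theorem}\label{thm:treemono}
If $G$ is a tree, $|U|=k\ge2$ and $S_0\subseteq S$, then $\gamma_S(U)\le4^k\gamma_{S_0}(U)$.
\end{theorem}

\begin{proof}
The smallest subtree containing $U$ has all its leaves in $U$, so at most $k-2$ of its vertices have degree three or more. Cutting it at these vertices and at the vertices of $U$ leaves at most $2k-3$ paths. Call a union $F$ of such paths \emph{admissible} if it contains $U$ and none of its components contains exactly one vertex of~$U$. There are at most $4^k$ admissible unions.

Let $\mathcal A_F$ be the event that $\tau=+1$ on all vertices of $F$ and $\omega=1$ on all edges of~$F$. If $F$ is admissible, then $\mathcal A_F\subseteq\calG_U$. Conversely, suppose that $\calG_U$ occurs. Let $F$ be the union of the tree paths between those pairs in $U$ that share a cluster. Then $F$ is admissible and $\mathcal A_F$ occurs.

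The numbers $p_e$ do not depend on the conditioning, so
\[
 \Prob_S[\mathcal A_F]=R_S(V(F),V(F))\prod_{e\in E(F)}p_e .
\]
Summing over admissible $F$ and using Lemma~\ref{lem:rect},
\[
 \gamma_S(U)\le\sum_F\Prob_S[\mathcal A_F]\le\sum_F\Prob_{S_0}[\mathcal A_F]\le4^k\gamma_{S_0}(U).\qedhere
\]
\end{proof}

\section{Proof of Theorems D and E}\label{sec:DE}

The single quantity $\Phi_S(T)$ controls the cluster events of all orders inside~$T$.

\begin{lemma}\label{lem:count}
On any graph, $\sum_{U\subseteq T}\gamma_S(U)\le\Phi_S(T)$.
\end{lemma}

\begin{proof}
Condition on $(s,O)$, which also determines $\sigma_S$. By Lemma~\ref{lem:signs}, both sides become products over the clusters that meet~$T$. Consider a cluster with $j\ge1$ vertices in~$T$. Its factor on the right is $2^{j-1}$. On the left, $U$ either avoids the cluster or contains at least two of these $j$ vertices, and in the second case the sign must be~$+1$. So its factor on the left is $1+\frac12(2^j-1-j)\le2^{j-1}$.
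\end{proof}

We also need a standard sampling estimate.

\begin{lemma}\label{lem:sample}
Let $A,B$ be uniformly random disjoint $r$-subsets of $[n]$. Fix $x\in\{\pm1\}^n$ and put $D=\sum_{u\in A}x_u-\sum_{u\in B}x_u$. Then $\E e^{\lambda D}\le e^{2\lambda^2r}$ for all real~$\lambda$.
\end{lemma}

\begin{proof}
Choose $r$ disjoint pairs at random, and then toss a fair coin for each pair to decide which member goes to~$A$. Given the pairs, $D$ is a sum of $r$ independent symmetric terms of absolute value at most~$2$. Hence $\E e^{\lambda D}\le\cosh(2\lambda)^r\le e^{2\lambda^2r}$.
\end{proof}

Let $\Gamma(k,t)$ be the average of $\gamma_S(U)$ over disjoint $S,U\subseteq[n]$ with $|S|=t$ and $|U|=k$.

\begin{proposition}\label{prop:gamma}
Let $k\ge2$ and $t\ge1$.
\begin{enumerate}
\item[(a)] On any graph, if $n\ge t+\max(k,\sqrt{kt})$ then $\Gamma(k,t)\le(4e^8k/t)^{k/2}$.
\item[(b)] On a tree, if $n\ge t+k$ then $\Gamma(k,t)\le(128e^8k/t)^{k/2}$.
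\end{enumerate}
\end{proposition}

\begin{proof}
(a) The bound exceeds $1$ if $t\le k$, so assume $t>k$. Put $m=\lfloor\sqrt{kt}\rfloor$ and $r=\lfloor(t+m)/2\rfloor$. Then
\[
 k\le m\le r\le t,\qquad m\ge\sqrt{kt}/2,\qquad r\ge t/2.
\]
Choose a uniformly random sequence of $t+m$ distinct elements of~$[n]$. Let $T$ and $T_0$ consist of its first $m$ and first $r$ entries. Let $S$ and $S_0$ consist of its last $t$ and last $r$ entries. Thus $T\subseteq T_0$, $S_0\subseteq S$, and $T\cap S=T_0\cap S_0=\emptyset$. Write $\avg$ for the average over this sequence. Lemma~\ref{lem:count} and Corollary~\ref{cor:phi} give
\begin{equation}\label{eq:chain}
 \binom mk\Gamma(k,t)\le\avg\Phi_S(T)\le\avg\Phi_{S_0}(T).
\end{equation}

Given $S_0$ and $T_0$, the set $T$ is a uniform $m$-subset of~$T_0$. The numbers $1+\tau_u$ are nonnegative, so Maclaurin's inequality gives
\[
 \avg_{\substack{T\subseteq T_0\\|T|=m}}\ \prod_{u\in T}(1+\tau_u)\le\Bigl(1+\frac1r\sum_{u\in T_0}\tau_u\Bigr)^m\le\exp\Bigl(\frac mr\sum_{u\in T_0}\tau_u\Bigr).
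\]
Put $D(\sigma)=\sum_{u\in T_0}\sigma_u-\sum_{u\in S_0}\sigma_u$. Under $\Prob_{S_0}$ the two samples agree on $S_0$, so $\sum_{u\in T_0}\tau_u=\frac12(D(\sigma)-D(\sigma'))$. By convexity, the last exponential is at most
\[
 \tfrac12e^{mD(\sigma)/r}+\tfrac12e^{-mD(\sigma')/r}.
\]
Whatever the sets $S_0,T_0$ are, each of $\sigma,\sigma'$ has the unconditioned law. So Lemma~\ref{lem:sample} applies to each term separately, and
\[
 \avg\Phi_{S_0}(T)\le e^{2m^2/r}\le e^{4k}.
\]
Substituting this and $\binom mk\ge(m/k)^k\ge(t/(4k))^{k/2}$ into~\eqref{eq:chain} proves~(a).

(b) Let $t_0=\lceil t/2\rceil$. Then $n-t_0\ge t_0-1+k\ge\max(k,t_0)\ge\sqrt{kt_0}$, so (a) applies with $t_0$ in place of~$t$. Apply Theorem~\ref{thm:treemono} with $S_0$ a uniformly random $t_0$-subset of~$S$. This gives
\[
 \Gamma(k,t)\le4^k\,\Gamma(k,t_0)\le4^k(8e^8k/t)^{k/2}.\qedhere
\]
\end{proof}

Combining~\eqref{eq:reduce} with Proposition~\ref{prop:gamma} and $k!\le k^k$ proves Theorems~D and~E, with $C=2^{13}e^8$.

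\begin{proof}[Proof of Corollary~\ref{cor:truncate}]
The term of~\eqref{eq:expansion} indexed by $B$ has $\ell_1$ norm $|\mu_B|$. The reductions of Section~\ref{sec:clusters} apply to $\E|\mu_B|$ as well. A centered moment $\mu_B$ is the sum, over partitions of $B$ without singletons, of the products of the cumulants of the blocks. So Theorem~\ref{thm:static} and~\eqref{eq:supermult}, applied for each value of $\sigma_S$, give $\E|\mu_B|=O_k(\gamma_S(B))$. Now apply Proposition~\ref{prop:gamma} at each order $|B|=j+1,\dots,k$.
\end{proof}

\section{Proof of Theorem F}\label{sec:F}

For a general $\MTP$ law we use a martingale in place of the clusters. We need the inequalities of Burkholder and Doob (see~\cite{Bur}) in the following form. If $M_0=0,M_1,\dots,M_t$ is a real martingale with square function $Q=(\sum_j(M_j-M_{j-1})^2)^{1/2}$, then for $q\ge2$,
\begin{equation}\label{eq:burk}
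 \|Q\|_q\le q\|M_t\|_q,\qquad \bigl\|\max_j|M_j|\bigr\|_q\le q\|Q\|_q.
\end{equation}

After negating coordinates and averaging over the $2t$-subsets of $[n]$, we may assume that $X$ is $\MTP$ and $n=2t$. Let $S$ be a uniform $t$-subset independent of $X$, and let $T$ be its complement. Let $\calF_j$ be generated by $S$, $X_S$ and the first $j$ coordinates of~$X_T$. Define vectors
\[
 Y_j=\E[X_T\mid\calF_j]-\E[X_T\mid\calF_0],\qquad \delta_j=Y_j-Y_{j-1}.
\]
Let $M_j$ be the sum of the coordinates of $Y_j$, and let $Q$ be the square function of this martingale.

If $w$ is the $j$th element of $T$, then
\[
 \delta_{j,u}=\frac{\Cov[X_u,X_w\mid\calF_{j-1}]}{\Var[X_w\mid\calF_{j-1}]}\bigl(X_w-\E[X_w\mid\calF_{j-1}]\bigr),
\]
read as $0$ if the variance vanishes. These covariances are nonnegative by FKG. So the coordinates of $\delta_j$ have a common sign, and
\begin{equation}\label{eq:sign}
 \sum_{u\in T}|\delta_{j,u}|=|M_j-M_{j-1}|.
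\end{equation}
Also $M_t=D-\E[D\mid\calF_0]$, where $D=\sum_{u\in T}X_u-\sum_{u\in S}X_u$. Lemma~\ref{lem:sample} gives $\|D\|_q=O(\sqrt{qt})$, and so by~\eqref{eq:burk},
\begin{equation}\label{eq:Q}
 \|Q\|_q=O(q^{3/2}\sqrt t)\qquad(q\ge2).
\end{equation}

For $0\le a\le k$, put
\[
 \beta_a(q)=\sup_P\bigl\|\max_j|\langle P,Y_j^{\otimes a}\rangle|\bigr\|_q,
\]
where $P$ ranges over the $\calF_0$-measurable arrays indexed by $T^a$ with entries in $[-1,1]$. We prove by induction on $a$ that
\begin{equation}\label{eq:beta}
 \beta_a(q)=O_k\bigl((q^{5/2}\sqrt t)^a\bigr)\qquad\text{for all }q\ge\max(2,\log t).
\end{equation}
The case $a=0$ is trivial. For $a\ge1$, expand
\[
 \langle P,Y_j^{\otimes a}\rangle-\langle P,Y_{j-1}^{\otimes a}\rangle=\sum_{\emptyset\ne I\subseteq[a]}d_{j,I},
\]
where $d_{j,I}$ has $\delta_j$ in the positions of $I$ and $Y_{j-1}$ in the other positions.

Fix $I$ and let $i=|I|$. Fixing the indices in the positions of $I$ gives $t^i$ subarrays $P'$ of~$P$. Let $Z_I$ be the maximum of $|\langle P',Y_j^{\otimes(a-i)}\rangle|$ over these subarrays and over~$j$. Bounding the maximum of the $2q$th powers by their sum over $P'$ gives
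\[
 \|Z_I\|_{2q}\le t^{i/(2q)}\beta_{a-i}(2q)\le e^k\beta_{a-i}(2q).
\]
By~\eqref{eq:sign}, $|d_{j,I}|\le|M_j-M_{j-1}|^iZ_I$. If $i=1$, the $d_{j,I}$ are martingale differences with square function at most $QZ_I$, so~\eqref{eq:burk} applies. If $i\ge2$, then $\sum_j|d_{j,I}|\le Q^iZ_I$. In both cases,
\[
 \Bigl\|\max_\ell\Bigl|\sum_{j\le\ell}d_{j,I}\Bigr|\Bigr\|_q\le q\|Q^iZ_I\|_q\le q\,\|Q\|_{2qi}^i\,e^k\beta_{a-i}(2q).
\]
Summing over $I$ and using~\eqref{eq:Q} and the induction hypothesis proves~\eqref{eq:beta}.

Let $L_a$ be the sum of the absolute values of the entries of $\E[Y_t^{\otimes a}\mid\calF_0]$. These entries are the conditional centered moments of $X_T$ of order~$a$. If $P$ is the array of their signs, then $L_a=\E[\langle P,Y_t^{\otimes a}\rangle\mid\calF_0]$. Hence $\|L_a\|_q\le\beta_a(q)$.

Centering does not change cumulants of order at least two, so~\eqref{eq:cum} gives
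\[
 \sum_{U\subseteq T,\ |U|=k}|\kappa(X_U\mid X_S)|\le\sum_\pi|\pi|!\prod_{B\in\pi}L_{|B|},
\]
where $\pi$ runs over the partitions of~$[k]$. Take $q=\max(k,\log t)$. By H\"older's inequality and~\eqref{eq:beta}, the right side has expectation $O_k((\log t)^{5k/2}t^{k/2})$. Dividing by $\binom tk\ge(t/k)^k$ proves Theorem~F.

\section{The homogeneous star}\label{sec:star}

We now prove Proposition~\ref{prop:star}. Given $X_S$, the center $X_0$ has law proportional to $e^{Hx}$, where $H=\artanh(\rho)\sum_{j\in S}X_j$. For $B$ disjoint from $S$,
\[
 \E\Bigl[\prod_{u\in B}X_u\Bigm|X_S\Bigr]=\rho^{|B|}\,\E\bigl[X_0^{|B|}\mid X_S\bigr].
\]
By~\eqref{eq:cum}, $\kappa(X_U\mid X_S)=\rho^k\varphi(H)$, where $\varphi$ is the $k$th derivative of $\log\cosh$.

The function $|\varphi|$ is even, bounded and continuous, so in computing $\E|\varphi(H)|$ we may condition on $X_0=+1$. With $\rho=\sqrt{k/t}$ and $t\to\infty$, the central limit theorem shows that $H$ tends in law to a Gaussian with mean $k$ and variance~$k$. Its density is at least $e^{-8k}/\sqrt{2\pi k}$ on $[-3k,3k]$. Hence
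\begin{equation}\label{eq:limit}
 \lim_{t\to\infty}\E|\varphi(H)|\ge\frac{e^{-8k}}{\sqrt{2\pi k}}\int_{-3k}^{3k}|\varphi(x)|\,dx.
\end{equation}

Now $\varphi$ is the $(k-2)$nd derivative of $\sech^2$, and $\int e^{i\xi x}\sech^2x\,dx=\pi\xi/\sinh(\pi\xi/2)$. Taking $\xi=k$ gives
\[
 \int_{\mathbb R}|\varphi(x)|\,dx\ge2\pi k^{k-1}e^{-\pi k/2}.
\]
On the complex disc of radius $1$ about a real $x$ we have $|\cosh z|\ge e^{|x|-1}/4$. Cauchy's estimate therefore gives $|\varphi(x)|\le120(k-2)!\,e^{-2|x|}$. So the range $|x|>3k$ contributes at most $120(k-2)!\,e^{-6k}$ to the integral, which is less than half of the lower bound just obtained.

It follows that the limit in~\eqref{eq:limit} exceeds $(c'k)^k$ for a universal $c'>0$. Multiplying by $\rho^k=(k/t)^{k/2}$ completes the proof.

\section{Conclusions}

For two-state trees, the worst-case average conditional cumulant of order $k$ is $(\Theta(k^3/t))^{k/2}$ once $t$ is large in terms of $k$, and the star attains it.

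Two questions remain for the larger classes. The first is whether Theorem~E holds for all $n\ge t+k$. It would suffice to extend Theorem~\ref{thm:treemono} to all graphs, with any universal constant in place of~$4$. By Proposition~\ref{prop:mtp}, a proof must use more than total positivity. The second is whether the logarithmic factors in Theorem~F can be removed for $k\ge3$.

\end{document}
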